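# A SHORT PROOF OF CONVERGENCE FOR THE GRADIENT PROJECTION METHOD

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $f$ be a continuously differentiable function on a real Hilbert space, and let $P$ be the projection on a nonempty closed convex set. Gafni and Bertsekas [1] proved that all limit points of the iteration $x_{k+1}=P[x_k-\alpha_k\nabla f(x_k)]$ are stationary when $\alpha_k$ is selected by the Armijo rule along the projection arc. We give a shorter proof under the same hypotheses. One application of the triangle inequality replaces their monotonicity lemma. Convergence then follows because a fixed stepsize that passes the Armijo test strictly at a point also passes it nearby.

## 1. Introduction

This note concerns the problem

$$\text{minimize } f(x)\quad\text{subject to } x\in X, \tag{1}$$

where $X$ is a nonempty closed convex set in a real Hilbert space $H$, and $f:H\to R$ has a continuous Fréchet gradient $\nabla f$. Limits are taken in the norm of $H$.

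The only result on convex sets that we use is the projection theorem. It states that each $z\in H$ has a unique nearest point $P(z)$ in $X$, that $P(z)$ is characterized among the points of $X$ by

$$\langle z-P(z),\,y-P(z)\rangle\le 0,\qquad \forall\,y\in X, \tag{2}$$

and that $\|P(z)-P(z')\|\le\|z-z'\|$ for all $z,z'\in H$.

For $x\in X$ and $\alpha>0$ write

$$x(\alpha)=P[x-\alpha\nabla f(x)],\qquad D(x,\alpha)=\langle\nabla f(x),\,x-x(\alpha)\rangle .$$

Thus $D(x,\alpha)$ is the decrease predicted by the linearization of $f$. Since $P$ is nonexpansive, both $x(\alpha)$ and $D(x,\alpha)$ are continuous in $(x,\alpha)$, and

$$\|x-x(\alpha)\|\le\alpha\|\nabla f(x)\|. \tag{3}$$

A point $x\in X$ is called *stationary* if $x(1)=x$. By (2), such a point satisfies $x(\alpha)=x$ for all $\alpha>0$.

Fix $s>0$ and $\beta,\sigma\in(0,1)$. The gradient projection method with the Armijo rule of Bertsekas [2] is

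$$x_{k+1}=x_k(\alpha_k),\qquad x_0\in X, \tag{4}$$

where $\alpha_k$ is the largest of the trial stepsizes $\alpha=s,\beta s,\beta^2s,\dots$ that passes, at $x=x_k$, the test

$$f(x)-f[x(\alpha)]\ge\sigma D(x,\alpha). \tag{5}$$

Stationarity of the limit points was established by Bertsekas [2] and Goldstein [3] under additional conditions on $\nabla f$ or on $X$. Gafni and Bertsekas [1] removed these conditions. They first show, by a geometric construction, that $\|x-x(\alpha)\|/\alpha$ is nonincreasing in $\alpha$. They then distinguish two cases, according to whether the stepsizes stay away from zero, and in the harder case apply the mean value theorem to the last rejected step. Calamai and Moré [4, Lemma 2.2] gave an algebraic proof of the monotonicity lemma, and it remains a standard tool (see, e.g., Salzo [5, Lemma 3.5] and Xu and Wu [6, Section 3.3]).

Two analyses of more general problems in finite dimensions proceed differently. Kanzow and Mehlitz [7] do without the lemma, but retain the two cases, the mean value argument, and a comparison of step lengths at two stepsizes. The work closest to ours is that of Olikier and Waldspurger [8], who allow $X$ to be nonconvex. Near a nonstationary point, and for $\alpha$ in a suitable interval, they bound the distance from $x-\alpha\nabla f(x)$ to $X$ by a fixed fraction of $\alpha\|\nabla f(x)\|$ [8, Proposition 5.2]. They then estimate the linearization error over a neighborhood, and show separately that $x_{k+1}-x_k\to0$ along convergent subsequences.

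Our aim is to prove the following two results of [1], with no added hypothesis, by a shorter route. The argument needs no monotonicity lemma, no mean value theorem or other uniform error estimate, and no case analysis of the stepsizes.

**Proposition 1:** Let $x\in X$. Then (5) holds for all sufficiently small $\alpha>0$. If $x$ is not stationary, it holds strictly for all sufficiently small $\alpha>0$. In particular, the method (4), (5) is well defined.

**Proposition 2:** All limit points of a sequence $\{x_k\}$ produced by (4), (5) are stationary.

The ingredients have precedents. The idea of estimating the distance to $X$ comes from [8]. Holding a trial stepsize fixed while passing to the limit is a known device for searches along a feasible direction (see Iusem [9] and Ferreira et al. [10, Section 4.2.4]). Excluding a limit point by a uniform decrease near it is classical (Polak [11]). What we add is the observation that, for convex $X$, the distance estimate takes one line and holds for all $x$ and $\alpha$. The fixed-stepsize device then suffices along the projection arc as well.

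Both propositions rest on the lemma below. Bounds of this type can also be extracted from the monotonicity lemma, so its interest lies in the direct proof.

**Lemma 3:** There is a continuous function $c:X\to[0,\infty)$, positive at every nonstationary point, such that

$$D(x,\alpha)\ge\min\{\alpha,1\}\,c(x),\qquad\forall\,x\in X,\ \alpha>0. \tag{6}$$

**Proof:** Write $g=\nabla f(x)$, let $r=\|x-g-x(1)\|$ be the distance from $x-g$ to $X$, and define the continuous function

$$c(x)=\|g\|\,(\|g\|-r).$$

The point $x\in X$ lies at distance $\|g\|$ from $x-g$, so $r\le\|g\|$. By uniqueness of the nearest point, $r<\|g\|$ unless $x=x(1)$. Hence $c$ has the stated signs.

Let $t=\min\{\alpha,1\}$. The point $(1-t)x+t\,x(1)$ belongs to $X$, so it is no closer to $x-\alpha g$ than $x(\alpha)$ is. Thus

$$\|x-\alpha g-x(\alpha)\|\le\big\|t\,[x-g-x(1)]-(\alpha-t)g\big\|\le tr+(\alpha-t)\|g\|.$$

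The Cauchy–Schwarz inequality now gives

$$D(x,\alpha)=\alpha\|g\|^2+\langle g,\,x-\alpha g-x(\alpha)\rangle\ge t\,\|g\|\,(\|g\|-r).$$

Q.E.D.

## 2. Proofs of Propositions 1 and 2

**Proof of Proposition 1:** At a stationary point both sides of (5) vanish. At any other point $c(x)>0$. By (3) and the definition of the gradient, $f(x)-f[x(\alpha)]=D(x,\alpha)+o(\alpha)$ as $\alpha\to0^+$. Hence, by (6),

$$f(x)-f[x(\alpha)]-\sigma D(x,\alpha)\ge(1-\sigma)\,c(x)\,\alpha+o(\alpha),$$

and the right side is positive for small $\alpha>0$. Q.E.D.

**Proof of Proposition 2:** Suppose that a subsequence $\{x_k\}_K$ converges to a nonstationary point $\bar x\in X$. By (5) and (6),

$$f(x_k)-f(x_{k+1})\ge\sigma\min\{\alpha_k,1\}\,c(x_k)\ge0. \tag{7}$$

So $\{f(x_k)\}$ is nonincreasing and therefore converges to $f(\bar x)$. The left side of (7) thus tends to zero. Since $c(x_k)\to c(\bar x)>0$ along $K$, it follows that $\alpha_k\to0$ along $K$.

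By Proposition 1, some trial stepsize $\bar\alpha=\beta^ms$ satisfies (5) strictly at $\bar x$. With $\alpha=\bar\alpha$ fixed, both sides of (5) are continuous in $x$. Hence $\bar\alpha$ passes the test at $x_k$ for all large $k\in K$. The rule selects the largest trial stepsize that passes, so $\alpha_k\ge\bar\alpha$ for these $k$, a contradiction. Q.E.D.

This completes the proof of the theorem. It is noted in [1], without details, that the result extends to two other stepsize rules. We verify both extensions. In each, suppose again that $\{x_k\}_K$ converges to a nonstationary point $\bar x$.

**Remark 1 (a variant of the test):** Replace the right side of (5) by $\sigma\|x-x(\alpha)\|^2/\alpha$. Taking $z=x-\alpha\nabla f(x)$ and $y=x$ in (2) gives $\|x-x(\alpha)\|^2/\alpha\le D(x,\alpha)$, so any stepsize that passes (5) also passes the new test. The rule is therefore well defined, and $\alpha_k\ge\bar\alpha$ for large $k\in K$ as before.

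On the other hand,

$$f(x_k)-f(x_{k+1})\ge\frac{\sigma}{s}\,\|x_k-x_{k+1}\|^2,$$

so $f(x_k)\to f(\bar x)$ and $x_k-x_{k+1}\to0$. Hence $D(x_k,\alpha_k)\to0$ along $K$. By (6), $\alpha_k\to0$ along $K$, a contradiction.

**Remark 2 (the Goldstein rule):** Let $0<\sigma\le1/2$. This rule takes $\alpha_k=s$ if $s$ passes (5) at $x_k$. Otherwise it takes any $\alpha_k>0$ with

$$\sigma D(x_k,\alpha_k)\le f(x_k)-f[x_k(\alpha_k)]\le(1-\sigma)D(x_k,\alpha_k). \tag{8}$$

Such a stepsize exists. Indeed, if $s$ fails the test, Proposition 1 and the intermediate value theorem give an $\alpha\in(0,s)$ with equality in (5), and this $\alpha$ satisfies (8).

Inequality (7) still holds, so $\alpha_k\to0$ along $K$. For large $k\in K$ we then have $\alpha_k<\min\{s,1\}$, and (8) applies. This rule has no fixed list of trial stepsizes, so here we do use the mean value theorem. Together with (6), (8) and (3), it yields a point $\xi_k$ on the segment from $x_k$ to $x_{k+1}$ such that

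$$\begin{aligned}
\sigma\alpha_k\,c(x_k)&\le D(x_k,\alpha_k)-[f(x_k)-f(x_{k+1})]\\
&=\langle\nabla f(x_k)-\nabla f(\xi_k),\,x_k-x_{k+1}\rangle\\
&\le\alpha_k\,\|\nabla f(x_k)\|\,\|\nabla f(x_k)-\nabla f(\xi_k)\|.
\end{aligned}$$

By (3), $\xi_k\to\bar x$ along $K$. Dividing by $\alpha_k$ and passing to the limit gives $c(\bar x)\le0$, a contradiction.
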